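# UNIPoint for All Time: Approximating Every Stationary Intensity, Generating Exactly the Poisson Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks are a standard model for events in continuous time. The universal approximation theorem for the UNIPoint architecture fits the intensity along one given event sequence on a bounded interval. It leaves open which point processes a single network can represent for all time. We study this question for stationary processes with an intensity. When it reads the true events, a one-layer UNIPoint network can approximate any such intensity in mean, uniformly over an infinite horizon. No continuity, boundedness or mixing is assumed. When it runs on its own output, a stable network can reproduce all but an arbitrarily small fraction of the events, at their exact times, if and only if the process is a factor of a Poisson process. The proof combines a finite-memory network, Ornstein's theory of Bernoulli processes, and a decomposition of relative entropy into coarse and fine time scales. Dropping stability does not restore universality: some ergodic process with intensity between 1 and 3 cannot be generated by any UNIPoint network.

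## 1 Introduction

Neural point processes (Du et al. 2016; Mei and Eisner 2017) are used to predict the next event of an observed sequence and to simulate new sequences. Both uses call for one network that works on many histories and over long periods. Can such a network approximate every intensity? Does it remain accurate when it is fed its own events? If not, which processes can it generate?

Soen et al. (2021) introduced UNIPoint, in which a recurrent neural network (RNN) sets the parameters of a sum of basis functions. Their main result, Theorem 4, takes a finite event sequence in $[0,T]$ and an intensity that is continuous between events. It then finds a network that approximates the intensity along that sequence. Chen, Fang and Yu (2024) obtain approximation and excess risk rates for Poisson and Hawkes-type models, using up to four recurrent layers. Wan, Kong and Zhou (2026) bound the error of spline models of the compensator. These guarantees concern a bounded observation window.

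Infinite horizons have been studied in discrete time. Echo state networks approximate fading-memory filters (Grigoryeva and Ortega 2018) and, in $L^p$, measurable filters of a stationary input (Gonon and Ortega 2020). Bishop (2022) tracks certain stable random dynamical systems uniformly in time. These results do not identify the laws that a network can generate. The closest result of that kind is classical: on a finite alphabet, the $\bar d$-limits of mixing Markov chains are the codings of i.i.d. sequences (Ornstein 1974). It can be applied to binned event times, but it does not match events within a bin. For stationary point processes, Erbar et al. (2023) and Huesmann and Stange (2025) bound transport distances to the Poisson process by relative entropy. We need to compare two processes that may both be far from Poisson.

This paper keeps the UNIPoint architecture and proves three results.

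- **Prediction is universal.** One network approximates any given stationary intensity, uniformly in time (Theorem 2). The theorem also covers arbitrary intensities on a bounded window.
- **Generation has an exact boundary.** Stable networks generate a stationary process with an intensity to arbitrary accuracy if and only if it is a factor of a Poisson process (Theorem 6). This is the main result.
- **Unstable networks are not universal generators either** (Theorem 7).

### Notation

We write $\sigma(x)=(1+e^{-x})^{-1}$, $\|W\|_\infty$ for the largest absolute row sum of $W$, and $D(\cdot\|\cdot)$ for relative entropy. For sets of event times $N,N'$ and an interval $I$, the number of *mismatches* is
$$\Delta_I(N,N')=|(N\triangle N')\cap I|.$$
An event is matched only if it occurs at exactly the same time in both sets.

## 2 Preliminary: Point Processes and UNIPoint Networks

A point process is a random set of times with finite expected size in every bounded interval. We use standard facts from Daley and Vere-Jones (2003, 2008). On $(0,\infty)$ the events are $t_1<t_2<\cdots$, with $t_0=0$ and gaps $\tau_i=t_i-t_{i-1}$. The intensity given the events in $(0,t)$ is $\lambda^\star(t)$.

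A *stationary* process lives on $\mathbf R$, has a shift-invariant law, and is almost surely nonempty. Its intensity given the entire past, when it exists, is written $\lambda(t)$. It is a fixed measurable function of $(N-t)\cap(-\infty,0)$. We take $\lambda^\star(t)=\mathbf E[\lambda(t)\mid N\cap(0,t)]$, so stationarity and martingale convergence give
$$\mathbf E|\lambda^\star(t)-\lambda(t)|\to0\qquad(t\to\infty).\tag{1}$$

Let $\Pi$ be a unit-rate Poisson process on $\mathbf R\times\mathbf R_+$. An intensity rule generates a process by *thinning*: a point $(t,y)\in\Pi$ becomes an event when its height $y$ is at most the current intensity (Brémaud and Massoulié 1996). Run two rules $\lambda^\star,\hat\lambda$ on the same $\Pi$ from time 0. Their first disagreement requires a point of $\Pi$ between the two intensities. Hence
$$\mathbf P(\text{the outputs differ on }(0,T])\le \mathbf E\int_0^T|\lambda^\star(t)-\hat\lambda(t)|\,dt,\tag{2}$$
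where both rules are evaluated on the first output.

A *UNIPoint network* has an initial state $h_0$ and, with $\tau_0=0$, computes
$$h_i=\sigma(Wh_{i-1}+v\tau_{i-1}+b),\qquad r(\tau;h)=f_+\Big(\sum_{j=1}^J\phi(\tau;A_jh+B_j)\Big),$$
$$\hat\lambda(t)=r(t-t_{i-1};h_i)\quad\text{for }t\in(t_{i-1},t_i].$$
As in Soen et al., the fixed transfer function $f_+\ge0$ is Lipschitz, attains every positive value, and is strictly increasing where it is positive. The network's *output* $\hat N$ is the process that it generates by thinning when it reads its own events.

**Definition 1.** A network is *stable* if $\|W\|_\infty<4$ and there are constants $0<c\le C$ and $K$ such that
$$c\le r(\tau;h)\le C,\qquad |r(\tau;h)-r(\tau;h')|\le K\|h-h'\|_\infty$$
for all $\tau\ge0$ and all hidden states $h,h'$ reachable in one or more steps.

Since $\sigma'\le1/4$, the condition on $W$ makes the recurrence a contraction.

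## 3 Universal Approximation of Intensities for All Time

We first realise intensities that depend on finitely many gaps. We then let the number of gaps grow.

### 3.1 Approximation for a Window of Events

Gaps can be arbitrarily long, so sums of basis functions must be controlled beyond the interval on which they are fitted.

**Definition 2.** A continuous basis $\phi(\tau;\alpha,\theta)=\alpha\psi(\tau;\theta)$ is *admissible* if the following holds. For every $\eta>0$ and continuous $u:[0,L]\to[a_-,a_+]$, some finite sum $s$ of basis functions satisfies $|s-u|\le\eta$ on $[0,L]$ and $a_--\eta\le s\le a_++\eta$ on $[0,\infty)$.

The five bases of Soen et al. are admissible.

- For $\alpha e^{\beta\tau}$ and $\alpha(1+\tau)^{-\beta}$, extend $u$ by a constant and apply the Stone–Weierstrass theorem to the bounded basis functions on $[0,\infty]$.
- For $\alpha\sigma(\beta\tau+\delta)$, use that $e^{-\delta}\sigma(\beta\tau+\delta)\to e^{\beta\tau}$ uniformly as $\delta\to-\infty$ when $\beta\le0$.
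- For $\alpha\cos(\beta\tau+\delta)$, approximate the even periodic extension of $u$.
- For $\alpha\max(0,\beta\tau+\delta)$, use a piecewise linear function that is eventually constant. We include the signed coefficient $\alpha$, which their Table 1 omits, because without it every sum is convex.

We fix an admissible basis from now on.

Set $\tau_j=-1$ for $j<0$. The *window of length $k$* at time $t\in(t_{i-1},t_i]$ is
$$Z^k_t=(t-t_{i-1};\ \tau_{i-1},\dots,\tau_{i-k})\in E_k:=[0,\infty)\times[-1,\infty)^k.$$
If fewer than $k$ events have occurred, the window contains $\tau_0$ and determines both $t$ and the whole history. We call such a window *initial*, and any other window *regular*. For a process on $\mathbf R$, we write $\bar Z^k_t$ for the window formed from the last $k+1$ events before $t$. It equals $Z_t^k$ once $(0,t)$ contains $k+1$ events.

**Lemma 1.** Let $G:[0,L]\times[-1,\infty]^k\to[c,C]$ be continuous, with $c>0$, and let $\eta>0$. There is a stable network with $\hat\lambda(t)=g(Z^k_t)$, where $c/2\le g\le2C$ on $E_k$ and $|g-G|\le\eta$ whenever the first coordinate is at most $L$.

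*Proof.* Use $k-1$ hidden units as a delay line:
$$x^1_i=\sigma(-\tau_{i-1}),\qquad x^j_i=\sigma(x^{j-1}_{i-1}).$$
With suitable initial values, $x^j_i=\chi_j(\tau_{i-j})$ for a continuous injection $\chi_j$ on $[-1,\infty]$. Every other unit is a *feature* $\sigma(w\cdot x_{i-1}+v\tau_{i-1}+b)$ with $\|w\|_1\le1$ and $v\le0$. Thus $\|W\|_\infty\le1$. Each feature is a continuous function of $y=(\tau_{i-1},\dots,\tau_{i-k})$ on the compact space $\mathcal Y=[-1,\infty]^k$.

The features span a dense subspace of $C(\mathcal Y)$. Indeed, suppose that a finite signed measure annihilates all of them. Multiplying by $e^{-b}$ and letting $b\to-\infty$ shows that it annihilates $e^{w\cdot x_{i-1}+v\tau_{i-1}}$. By analyticity this holds for every $w$. These exponentials span an algebra that contains the constants and separates points, so the measure is zero.

Let $U=f_+^{-1}\circ G$, with values in $[a_-,a_+]=f_+^{-1}[c,C]$, and let $\eta'>0$. By uniform continuity there are a finite continuous partition of unity $(\xi_l)$ on $\mathcal Y$ and points $y_l$ with
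$$\Big|U(\tau,y)-\sum_l\xi_l(y)U(\tau,y_l)\Big|\le\eta'.$$
Replace each $U(\cdot,y_l)$ by a sum $s_l$ from Definition 2, with accuracy $\eta'$. The $s_l$ are bounded. We can therefore replace each $\xi_l$ by a linear combination $\hat\xi_l$ of features, at a total cost of at most $\eta'$ for all $\tau\ge0$.

The function $\sum_l\hat\xi_l\,s_l$ is a sum of basis functions whose amplitudes are linear in $h_i$ and whose other parameters are constant. It is within $3\eta'$ of $U$ for $\tau\le L$, and it lies in $[a_--3\eta',a_++3\eta']$ everywhere. It is Lipschitz in $h_i$, uniformly in $\tau$. Apply $f_+$ and take $\eta'$ small. ∎

**Corollary 1.** Let $G:E_k\to[c,C]$ be Borel, with $c>0$, and let $\mu$ be a finite measure on $E_k$. There are stable networks $g_m:E_k\to[c/2,2C]$ with $g_m\to G$ in $L^1(\mu)$.

*Proof.* Choose $L$ so that the windows with first coordinate above $L$ have small measure. On $[0,L]\times\mathcal Y$, approximate $G$ in $L^1(\mu)$ by a continuous function with values in $[c,C]$. Then apply Lemma 1. ∎

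### 3.2 Approximation for All Event Sequences

Lemma 1 already lets the network be chosen before the event sequence.

**Theorem 1.** Let $\mathcal K$ be a compact set of tuples $(t_1,\dots,t_n,t)$ with $n\le n_0$ and $0\le t_1\le\dots\le t_n\le t\le T$. Every continuous intensity $\lambda^\star:\mathcal K\to\mathbf R_+$ is a uniform limit on $\mathcal K$ of stable networks.

*Proof.* For $k=n_0+1$, the window is a continuous injective function on $\mathcal K$. Regard $\lambda^\star+\varepsilon$ as a function on its image. Extend it by Tietze's theorem, preserving its bounds, and apply Lemma 1. ∎

Taking $\mathcal K$ to be the segments of one sequence gives the guarantee of Soen et al. for these networks. We now remove continuity and the bounds on both the number of events and the horizon.

**Definition 3.** A process $N$ on $(0,\infty)$ with intensity $\lambda^\star$ *settles* if it can be coupled with a stationary process $N^\circ$, with intensity $\lambda^\circ$, so that
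$$\mathbf E\,\Delta_{(s,s+1]}(N,N^\circ)+\mathbf E\int_s^{s+1}|\lambda^\star-\lambda^\circ|\,dt\to0\qquad(s\to\infty).$$

By (1), every stationary process with an intensity settles. So does every process with an intensity on $(0,T]$, once it is continued by a Poisson process. The martingale step in the next proof follows Gonon and Ortega (2020).

**Theorem 2.** If $N$ settles, then for every $\varepsilon>0$ there is a stable network that, reading the events of $N$, satisfies
$$\sup_{s\ge0}\ \mathbf E\int_s^{s+1}|\lambda^\star(t)-\hat\lambda(t)|\,dt<\varepsilon.$$

*Proof.* Write $\|f\|_s=\mathbf E\int_s^{s+1}|f|\,dt$ and $\eta=\varepsilon/6$. For large $L$, the last $k+1$ events of $N^\circ$ before $t$ lie in $(t-L,t)$ with high probability. Definition 3 therefore gives, for every $k$,
$$\mathbf P\big(Z^k_t(N)\ne\bar Z^k_t(N^\circ)\big)\to0.\tag{3}$$

Let $[x]$ denote $x$ clipped to $[c,C]$. For $c$ small and $C$ large,
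$$\mathbf E|\lambda^\circ(0)-[\lambda^\circ(0)]|\le\eta,\qquad \sup_s\|\lambda^\star-[\lambda^\star]\|_s\le\eta.$$
The second bound uses Definition 3 for large $s$ and dominated convergence for the remaining $s$.

By martingale convergence, there are $j$ and a Borel function $F$ with values in $[c,C]$ such that $\mathbf E|\lambda^\circ(0)-F(\bar Z^j_0(N^\circ))|\le2\eta$. By (3), there is $T$ with $\|\lambda^\star-F(Z^j(N))\|_s\le3\eta$ for all $s\ge T$. Choose $k\ge j$ so that $N$ has $k$ or more events in $(0,T+1]$ with probability at most $\eta/C$.

Define $G:E_k\to[c,C]$ to be $[\lambda^\star]$ on initial windows and $F(Z^j)$ on regular ones. Then $\|\lambda^\star-G(Z^k)\|_s$ is at most $2\eta$ for $s\le T$ and at most $4\eta$ for $s\ge T$.

Apply Corollary 1 with
$$\mu=\mathrm{Law}\big(\bar Z_0^k(N^\circ)\big)+\int_0^\infty e^{-t}\,\mathrm{Law}\big(Z_t^k(N)\big)\,dt.\tag{4}$$
The second term of $\mu$ makes $\|(g_m-G)(Z^k)\|_s$ tend to zero uniformly on bounded sets of $s$. For $s\ge T'$, this quantity is at most
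$$\|g_m-G\|_{L^1(\mu)}+2C\sup_{t\ge T'}\mathbf P\big(Z_t^k(N)\ne\bar Z_t^k(N^\circ)\big).$$
Taking $T'$ and then $m$ large makes it at most $\eta$ for all $s$. ∎

By (2), every law with an intensity on a bounded interval is thus a total variation limit of network outputs. The bound (2) grows with $T$, however, so generation on an infinite horizon needs a different argument.

## 4 Generation of Point Processes

**Definition 4.** A stationary process is a *Poisson factor* if it has the law of $\Phi(\Pi)$, where $\Phi$ is measurable and commutes almost surely with each time shift.

The map $\Phi$ may use the future of $\Pi$ as well as its past. No rate of mixing is required.

### 4.1 Generation by Stable and Finite-Memory Rules

The first lemma uses a coupling in the style of Doeblin and Fortet (1937).

**Lemma 2.** For every stable network there is a Poisson factor $S$, built from the same $\Pi$ as $\hat N$, such that $\mathbf P(\hat N\ne S\text{ on }(t,\infty))\to0$.

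*Proof.* Drive two copies of the network with $\Pi$, starting them at any two times $\le0$. List the points after time 0 that at least one copy accepts. Call a point a *split* if only one copy accepts it. When the two intensities are $r$ and $r'$, the conditional probability of a split is
$$|r-r'|/\max(r,r')\le q_0:=1-c/C.$$

Put $\kappa=\|W\|_\infty/4<1$. After $j\ge1$ consecutive non-splits, the copies have the same last event, and their hidden states are within $\kappa^{j-1}$. The next point is then a split with conditional probability at most $q_j=\min(q_0,K\kappa^{j-1}/c)$.

At time 0, and after each split, the probability of no further split is at least $p=\prod_{j\ge0}(1-q_j)>0$. The position of the last split in the list therefore has mean at most $p^{-1}\sum_j(j+1)q_j<\infty$. The list contains every point of $\Pi$ after time 0 with height at most $c$. Hence the copies differ on $(t,\infty)$ with probability at most some $\beta(t)\to0$, whatever their starting times.

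By shift invariance, the copy started at $-s$ converges in probability as $s\to\infty$, on every half-line $(t,\infty)$. Its limit $S$ commutes with shifts and satisfies the claim. ∎

Part (b) of the next lemma is a point process form of Markovian projection (Gyöngy 1986).

**Lemma 3.** Let $G:E_k\to[c,C]$ be Borel, with $c>0$.

(a) Thinning $\Pi$ defines a Poisson factor $S[G]$ with intensity $G(\bar Z^k_t)$. Suppose that $g_m:E_k\to[c,C]$ converge to $G$ in $L^1$ of the law of $\bar Z_0^k(S[G])$. Then $S[g_m]$ and $S[G]$ agree on any given bounded interval with probability tending to 1.

(b) Let $N$ be stationary with $\mathbf E[\lambda(0)\mid\bar Z_0^k]=G(\bar Z_0^k)$. Then $\bar Z_0^k$ has the same law under $S[G]$ as under $N$.

*Proof.* (a) Among the points of $\Pi$ with height at most $C$, call $k+1$ consecutive ones a *reset* if all have height at most $c$. Every rule with values in $[c,C]$ accepts these points and nothing between them. The window just after a reset is therefore determined by $\Pi$. Resets occur at arbitrarily negative times, and running the rule forward from them defines $S[G]$.

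After a reset, $S[g_m]$ and $S[G]$ agree until a point of $\Pi$ falls between $g_m$ and $G$, both evaluated on $S[G]$. So they differ on $(0,T]$ with probability at most
$$\mathbf P(\text{no reset in }(-T',0])+(T+T')\|g_m-G\|_{L^1}.$$
Let $m\to\infty$ and then $T'\to\infty$.

(b) Under the rule $G$, the window is a Markov process. Its first coordinate grows at unit speed, and at an event it jumps by
$$\Theta(a;y_1,\dots,y_k)=(0;a,y_1,\dots,y_{k-1}).$$
Let $P_t$ be its semigroup. For bounded Borel $f$, put $u(s,z)=P_{t-s}f(z)$ and $d(s,z)=u(s,\Theta z)-u(s,z)$. Along a path $z_s$ without jumps, conditioning on the first jump gives
$$u(s,z_s)=e^{-\int_s^tG(z_x)dx}f(z_t)+\int_s^tG(z_y)e^{-\int_s^yG(z_x)dx}\,u(y,\Theta z_y)\,dy.$$
Thus $u(s,z_s)$ is absolutely continuous, with derivative $-G(z_s)d(s,z_s)$. Along the windows of $N$, it follows that
$$f(\bar Z_t^k)-P_tf(\bar Z_0^k)=\int_{[0,t)}d(s,\bar Z_s^k)\,\big(N(ds)-G(\bar Z_s^k)\,ds\big).$$
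The right side has mean $\int_0^t\mathbf E\big[d(s,\bar Z_s^k)(\lambda(s)-G(\bar Z_s^k))\big]ds=0$. So the law of $\bar Z_0^k(N)$ is invariant for $P_t$. The invariant law is unique, because every run merges with $S[G]$ at its first reset. ∎

### 4.2 From Entropy to Exact Matching

For stationary processes, let $\rho(N,N')$ be the infimum of $\mathbf E\Delta_{(0,1]}(N,N')$ over jointly stationary couplings.

Finite windows suffice to bound $\rho$. Suppose that for arbitrarily large $T$ there are couplings on $(0,T]$ with $\mathbf E\Delta_{(0,T]}\le aT$. Extend each coupling to $\mathbf R$, shift it by a uniform time in $(0,T]$, and take a weak limit point. The limit is a jointly stationary coupling. The mismatch count on an open interval is lower semicontinuous, so $\rho(N,N')\le a$.

For $\delta=2^{-m}$, let $X^\delta(N)$ be the binary sequence recording which bins $((j-1)\delta,j\delta]$ contain an event. A *B-process* is a finite-valued stationary coding of an i.i.d. sequence. The distance $\bar d$ between stationary sequences is the least probability of disagreement at one site over stationary couplings. It is also the limit, as $n\to\infty$, of the least expected fraction of disagreements over couplings of $n$ sites.

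**Theorem 3** (Ornstein 1974; Ornstein and Weiss 1987; see also Shields 1996).

1. If ergodic sequences on a fixed finite alphabet converge to a B-process in finite-dimensional distributions and in entropy rate, then they converge to it in $\bar d$.
2. A $\bar d$-limit of B-processes is a B-process.
3. Suppose that the time-one map of a measure-preserving flow has an increasing sequence of finite partitions, each defining a B-process, and that these processes together generate the $\sigma$-field. Then the flow is Bernoulli and is a factor of the time shift of $\Pi$.

It follows that
$$N\text{ is a Poisson factor}\iff X^\delta(N)\text{ is a B-process for every }\delta=2^{-m}.\tag{5}$$
For the forward direction, cut $\Pi$ into i.i.d. strips of width $\delta$. For the converse, apply part 3 to the partitions given by the bins in $(0,1]$.

**Theorem 4** (Marton 1986, 1996). Let $Q$ be a product probability measure on a product of $n$ Polish spaces. Any probability measure $P$ can be coupled with $Q$ so that the expected number of differing coordinates is at most $\sqrt{nD(P\|Q)/2}$.

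We use Theorem 3 to match the occupied bins and Theorem 4 to match the event times inside them. One quantity controls both steps. Put
$$\Psi(x)=x\log x-x+1,\qquad I(N)=\mathbf E\,\Psi(\lambda(0)).$$

**Theorem 5.** Let $N,N_1,N_2,\dots$ be Poisson factors with intensities bounded by $C$. Suppose that $N_k\to N$ in total variation on bounded intervals and that $I(N_k)\to I(N)$. Then $\rho(N,N_k)\to0$.

*Proof.* **Splitting the entropy.** Consider any one of these processes. By the likelihood formula, its relative entropy on $(0,T]$ with respect to the unit-rate Poisson process is
$$H_T=\int_0^T\mathbf E\,\Psi(\lambda^\star(t))\,dt.$$
By (1), $H_T/T\to I$.

Fix $\delta$. Let $P$ be the law on $(0,n\delta]$, and let $X$ be its $n$ bin indicators. Let $RP$ be the law obtained by resampling every occupied bin independently, from the Poisson law conditioned to be nonempty. With $p=1-e^{-\delta}$, the chain rule gives
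$$H_{n\delta}=H^{\rm c}_n+H^{\rm f}_n,\qquad H_n^{\rm c}=D\big(\mathrm{Law}(X)\,\|\,\mathrm{Ber}(p)^{\otimes n}\big),\qquad H_n^{\rm f}=D(P\|RP).$$

Both terms are superadditive in $n$. For $H^{\rm c}_n$, this holds because relative entropy with respect to a product is at least the sum over the two marginals. For $H^{\rm f}_n$, apply the same fact conditionally on $X$, and then use convexity to drop the conditioning on the other block. Hence the rates
$$I^{\rm c}_\delta=\sup_n\frac{H_n^{\rm c}}{n\delta},\qquad I^{\rm f}_\delta=\sup_n\frac{H_n^{\rm f}}{n\delta}$$
are also limits, and $I=I_\delta^{\rm c}+I_\delta^{\rm f}$.

**Convergence of each part.** Relative entropy is jointly lower semicontinuous. Both rates are therefore lower semicontinuous along $N_k\to N$. Their sum converges by hypothesis, so
$$I^{\rm c}_\delta(N_k)\to I^{\rm c}_\delta(N),\qquad I^{\rm f}_\delta(N_k)\to I^{\rm f}_\delta(N).\tag{6}$$
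The entropy rate of $X^\delta$ equals
$$-\delta I^{\rm c}_\delta-\mathbf P(X_1=1)\log p-\mathbf P(X_1=0)\log(1-p).$$
By (5), (6) and Theorem 3, we obtain $\bar d_k:=\bar d(X^\delta(N),X^\delta(N_k))\to0$.

For integer $T$, the bin $\sigma$-fields increase to the full $\sigma$-field on $(0,T]$ as $\delta\downarrow0$. So $\liminf_{\delta\downarrow0}I_\delta^{\rm c}(N)\ge H_T/T$. Letting $T\to\infty$ gives
$$I^{\rm f}_\delta(N)\to0\qquad(\delta\downarrow0).\tag{7}$$

**Building the coupling.** Condition on $X$ and apply Theorem 4 to the occupied bins only. Their expected number is at most $Cn\delta$. By Cauchy–Schwarz, $P$ and $RP$ can be coupled so that the expected number of differing bins is at most
$$\sqrt{Cn\delta\,H_n^{\rm f}/2}\le n\delta\sqrt{CI_\delta^{\rm f}/2}.$$
The resampled versions of $N$ and $N_k$ can be coupled with at most $n\bar d_k$ differing bins in expectation. To do so, couple their indicators and use the same contents in the bins occupied by both. Now glue the three couplings together.

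Suppose that a bin holds $a$ events of $N$ and $a'$ events of $N_k$. If the contents differ, the bin contributes at most $2+(a-1)^++(a'-1)^+$ mismatches. The intensity bound gives $\mathbf E(a-1)^+\le\mathbf E\binom a2\le(C\delta)^2/2$, and likewise for $a'$. Since $n$ is arbitrary,
$$\rho(N,N_k)\le\sqrt{2CI^{\rm f}_\delta(N)}+\frac{2\bar d_k}{\delta}+\sqrt{2CI^{\rm f}_\delta(N_k)}+C^2\delta.$$
Let $k\to\infty$ using (6), and then let $\delta\downarrow0$ using (7). ∎

### 4.3 Generation for All Time

**Theorem 6 (Main theorem).** For a stationary point process $N$ with an intensity, the following are equivalent.

(a) For every $\varepsilon>0$, the output $\hat N$ of some stable network can be coupled with $N$ so that
$$\limsup_{T\to\infty}\frac1T\,\mathbf E\Delta_{(0,T]}(N,\hat N)<\varepsilon.$$

(b) For every $\varepsilon>0$, the output $\hat N$ of some stable network can be coupled with $N$ so that
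$$\sup_{s\ge0}\mathbf E\Delta_{(s,s+1]}(N,\hat N)<\varepsilon\quad\text{and}\quad\limsup_{t\to\infty}\mathbf E|\lambda^\star(t)-\hat\lambda(t)|<\varepsilon.$$
Here $\hat\lambda$ is computed from the network's own events.

(c) $N$ is a Poisson factor.

*Proof.* Clearly (b) implies (a).

Assume (a), and add the process $S$ of Lemma 2 to the coupling. In the long run, the expected fraction of bins in which $X^\delta(N)$ and $X^\delta(S)$ differ is at most $\delta\varepsilon$. Since $\varepsilon$ is arbitrary, $X^\delta(N)$ is a $\bar d$-limit of B-processes. Theorem 3 and (5) give (c).

Now assume (c). By (1), it suffices to prove (b) with $\lambda$ in place of $\lambda^\star$.

**Bounding the intensity.** Form $N'$ by deleting the events $t\in N$ with $\lambda(t)>C$ and adding an independent Poisson process of rate $c$. Then $N'$ is a Poisson factor, because $\Pi$ can be split by height into two independent copies of itself. Given the joint history, the intensity of $N'$ is $\tilde\lambda=\lambda\mathbf 1_{\{\lambda\le C\}}+c$. Its own intensity $\lambda'$ is a conditional expectation of $\tilde\lambda$, so it lies in $[c,C+c]$. As $c\downarrow0$ and $C\uparrow\infty$,
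$$\mathbf E\Delta_{(0,1]}(N,N')=\mathbf E\big[\lambda(0)\mathbf 1_{\{\lambda(0)>C\}}\big]+c\to0.$$

We also have $\mathbf E|\lambda'(0)-\lambda(0)|\to0$. To see this, take a bounded function $u$ of the events in some interval $(-L,0)$ with $\mathbf E|\lambda(0)-u(N)|\le\eta$. Both $\lambda(0)$ and $\tilde\lambda(0)$ are within $\eta+o(1)$ of $u(N')$ in mean. Conditioning on the past of $N'$ gives the same bound for $\lambda'(0)$, and $\eta$ is arbitrary.

It therefore suffices to prove (b) for $N'$. After renaming, we assume that $0<c\le\lambda\le C$.

**Choosing the network.** Define $G_k:E_k\to[c,C]$ by $G_k(\bar Z_0^k)=\mathbf E[\lambda(0)\mid\bar Z_0^k]$, and let $Y_k=S[G_k]$. Observed from time 0, the process $Y_k$ has intensity $G(Z_t^{k+1})$ for a Borel function $G$ with values in $[c,C]$. Indeed, an initial window determines the whole observed history, and on regular windows $G$ is $G_k$ applied to the window of length $k$.

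Apply Corollary 1 to $G$, using the measure (4) for $Y_k$ and window length $k+1$. This gives networks $g_m$. By (2), their outputs converge to $Y_k$ in total variation on every interval $(0,T]$. By Lemma 3(a), with bounds $c/2$ and $2C$, so do the processes $S[g_m]$.

Given a configuration on $(0,T]$ with at least $k+2$ events, the output of $g_m$ and the process $S[g_m]$ have the same conditional future. The probability of fewer events tends to zero as $T\to\infty$, uniformly in $m$, because $g_m\ge c/2$. Hence the total variation distance between these two processes on all of $(0,\infty)$ tends to zero with $m$.

For each $k$ we can therefore choose a network, with output $\hat N_k$ and stationary version $S_k$ of intensity $\lambda_k$, such that
$$\mathbf P\big(\bar Z_0^{k}(S_k)\ne\bar Z_0^{k}(Y_k)\big)\le\frac1k,\qquad\mathbf E\big|\lambda_k(0)-G_k(\bar Z_0^k(Y_k))\big|\le\frac1k,\tag{8}$$
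and such that, under a suitable coupling,
$$\mathbf P\big(\hat N_k\ne S_k\text{ on }(0,\infty)\big)\le\frac1k.\tag{9}$$

**Matching the events.** By Lemma 3(b), $\bar Z_0^k(Y_k)$ has the same law as $\bar Z^k_0(N)$. As $k\to\infty$, this window covers any given interval $(-L,0)$ with probability tending to 1. So (8) gives $S_k\to N$ in total variation on bounded intervals. Martingale convergence gives $G_k(\bar Z_0^k(N))\to\lambda(0)$ in $L^1$, so (8) also gives $I(S_k)\to I(N)$.

Theorem 5 now supplies jointly stationary couplings with $\mathbf E\Delta_{(0,1]}(N,S_k)\to0$. Glue these to the couplings in (9). Both $\hat N_k$ and $S_k$ have intensity at most $2C$, so their counts in unit intervals have uniformly bounded second moments. By Cauchy–Schwarz,
$$\sup_{s\ge0}\mathbf E\Delta_{(s,s+1]}(N,\hat N_k)\le\mathbf E\Delta_{(0,1]}(N,S_k)+O(k^{-1/2})\to0.$$

**Matching the intensities.** Choose $j$ so that $u=G_j(\bar Z_0^j)$ satisfies $\mathbf E|\lambda(0)-u(N)|\le\eta$. The mismatch rate tends to zero, so $\mathbf E|u(N)-u(S_k)|\to0$. For $k\ge j$, (8) and Lemma 3(b) give
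$$\mathbf E|u(S_k)-\lambda_k(0)|\le\mathbf E|u(N)-G_k(\bar Z_0^k(N))|+O(1/k)\le\eta+O(1/k).$$
The last step uses that conditional expectation is a contraction in $L^1$. Since $\eta$ is arbitrary, $\mathbf E|\lambda(t)-\lambda_k(t)|\to0$, and this quantity does not depend on $t$.

Outside the event in (9), $\hat\lambda(t)=\lambda_k(t)$ once $k+2$ events have occurred. On that event both intensities are at most $2C$. This proves (b). ∎

## 5 Limits of Generation

### 5.1 Synthetic Processes

Theorem 6 decides the case of each synthetic benchmark of Soen et al., taken in its stationary version. Theorem 2 applies to all three.

**Exponential and decaying sine Hawkes processes.** The kernels have integrals $0.8$ and $\frac12+\frac{5\pi}{4+25\pi^2}$, both below 1. Each process is therefore a Poisson process of immigrants marked with i.i.d. clusters (Hawkes and Oakes 1974). It is a Poisson factor, and stable networks generate it.

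**Self-correcting process.** Here events occur at rate $e^{V_t}$, where $V_t-V_0=\nu t-\gamma|N\cap(0,t]|$. See Borovkov and Vere-Jones (2000) for the stationary law of $V$. By the ergodic theorem, the occupation measure of $V_t-V_0$ converges, and its limit is a function of $N$. Let $-U_0$ be the lower median of this limit, and define $U_t$ by shifting time. Then $U_t-U_0=V_t-V_0$, so
$$e^{2\pi iU_t/\gamma}=e^{2\pi i\nu t/\gamma}\,e^{2\pi iU_0/\gamma}.$$
Thus $N$ is not mixing, whereas every Poisson factor is. Stable networks can predict this process for all time, but their long-run mismatch rate in generating it is bounded away from zero.

### 5.2 Networks Without Stability

The next proof combines a covering argument with a standard hierarchical concatenation of words (see Shields 1996).

**Theorem 7.** Fix a transfer function and one of the five bases. There is an ergodic stationary process $N$ with intensity in $[1,3]$ such that, for every network and every coupling,
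$$\limsup_{T\to\infty}\frac1T\,\mathbf E\Delta_{(0,T]}(N,\hat N)\ge\frac1{200}.$$

*Proof.* **Covering the networks.** Say that a network has *size at most $m$* if it has at most $m$ hidden units, at most $m$ basis functions, and all weights, including $h_0$, in $[-m,m]$. Consider histories with at most $10\ell$ events in $(0,2\ell]$. Perturb the weights by $\zeta$. Each recurrent step multiplies the error in the hidden state by $O_m(1)$ and adds $O_m(\ell\zeta)$. The basis functions are $e^{O_m(\ell)}$-Lipschitz in their parameters for $\tau\le2\ell$. So the intensity changes by at most $e^{O_m(\ell)}\zeta$.

There is thus a grid of $e^{O_m(\ell)}$ networks that approximates every network of size at most $m$ to within $1/(200\ell)$ on these histories. Run a network and its grid neighbour on the same $\Pi$. The probability that the first output has at most $10\ell$ events in $(0,2\ell]$ and the outputs differ there is at most $1/100$.

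**Choosing words.** For $\omega\subset(0,2\ell]$ and $w\in\{\pm1\}^\ell$, define
$$\mathrm{sc}(\omega,w)=\max_{0\le s\le\ell}\Big|\sum_{j=1}^\ell w_j\,\mathbf 1\{\omega\cap(s+j-1,s+j]\ne\emptyset\}\Big|.$$
Adding or removing an event changes this score by at most 1. Say that $\omega$ *fits* $w$ if $|\omega|\le10\ell$ and $\mathrm{sc}(\omega,w)\ge\ell/20$.

Level 0 consists of the single word $(+1)$. Suppose that level $m-1$ is a list of $n_{m-1}$ words of length $\ell_{m-1}$. Take a large multiple $q$ of $n_{m-1}$, and put $\ell=\ell_m=2q\ell_{m-1}$ and $n=n_m=\ell^2$. Draw $n$ words independently. Each is a concatenation of $q$ blocks $\pm(w,-w)$, where $w$ cycles through the previous list and the signs are independent and fair.

Fix $\omega$ with $|\omega|\le10\ell$. As $s$ varies, the indicators in the score form $O(\ell^2)$ patterns. By Hoeffding's inequality, $\omega$ fits a random word with probability at most $O(\ell^2)e^{-q/800}$.

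Call a word *heavy* for a grid network if that network's output fits it with probability at least $1/(2n)$. For large $q$, Markov's inequality shows that a random word is heavy for a given grid network with probability at most $1/100$. The probability that at least half of the $n$ words are heavy is then at most $2^n100^{-n/2}=5^{-\ell^2}$. There are only $e^{O_m(\ell)}$ grid networks. For large $q$, we can therefore fix level $m$ so that fewer than half of its words are heavy for each grid network of size at most $m$.

**Defining the process.** At level $m$, choose a word, a global sign, and a real position in the word, all uniformly. Place that position at the origin, and let each letter occupy one time unit. Every word contains each signed word of the previous level equally often, so these laws are consistent across levels. The resulting nested words cover $\mathbf R$ almost surely. They define a signal $U(t)\in\{\pm1\}$, which is stationary jointly with the word labels.

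The equal frequencies also make the time average of every bounded local function of $U$ deterministic, so $U$ is ergodic. Given $U$, let $N$ be Poisson with rate $2+U(t)$. A Cox process with a stationary ergodic rate is stationary and ergodic. Its intensity is a conditional expectation of $2+U(t)$, so it lies in $[1,3]$.

**The lower bound.** Fix a network and a coupling, and let $m$ be large. Let $w_\iota$ be the level-$m$ word covering time $\ell=\ell_m$. Its index $\iota$ is uniform, and it lies within $[0,2\ell]$. The word has equally many letters of each sign. At its true position, the sum in the score therefore has conditional mean $\pm\ell(e^{-1}-e^{-3})/2$, of absolute value above $0.159\ell$, and conditional variance at most $\ell$. With probability tending to 1, the restriction of $N$ to $(0,2\ell]$ thus has score at least $0.15\ell$ and at most $7\ell$ events.

Suppose that $\mathbf E\Delta_{(0,2\ell]}(N,\hat N)\le\ell/100$. With probability at least $9/10$ there are at most $\ell/10$ mismatches. The output of the grid neighbour then fits $w_\iota$ with probability at least $0.89-o(1)$.

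On the other hand, a heavy word contributes at most $1/n$ to this probability, and any other word contributes at most $1/(2n)$. The total is below $3/4$, a contradiction. Hence $\mathbf E\Delta_{(0,2\ell_m]}(N,\hat N)>\ell_m/100$ for all large $m$. ∎

## 6 Conclusion

The UNIPoint approximation theorem extends from one finite event sequence to every stationary intensity on an infinite horizon. Generation is more restrictive. Among stationary processes with an intensity, stable networks generate exactly the Poisson factors, and some processes are beyond all UNIPoint networks. The results give no bound on the size of the network. Two questions remain open: how this size depends on the target, and exactly which processes unstable networks can generate.
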